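# Polynomial-Time Sparse Recovery at the Optimal ℓ^p Measurement Rate, for Fixed p and Designed Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Non-convex ℓ^p minimisation can recover every m-sparse vector in ℝ^N from a number of measurements of order m + pm log(N/m), whereas ℓ^1 minimisation needs order m log(N/m). We show that, for each fixed p, the entire gain in the logarithmic term is available in polynomial time, provided that the matrix may be designed. We construct matrices with Cpm log(N/m) + C_p m rows, where C is an absolute constant, and a polynomial-time decoder that is ℓ^p instance optimal for all signals simultaneously. Once N/m is large in terms of p, this is within an absolute factor of the lower bound for arbitrary decoders.**

**We also obtain noise-robust ℓ^1 recovery, with any fixed sufficiently large approximation factor A, from Cm log(N/m)/log A + C_A m measurements. The proofs rest on a new Euclidean metric on the signal space in which sparse vectors have small Gaussian width. The constants are far too large for practical use.**

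## I. Introduction and state of the art

This paper asks whether the saving in measurements promised by ℓ^p minimisation with $p<1$ can be delivered by an efficient algorithm.

We observe $x=\Phi y$, with $\Phi\in\mathbb R^{M\times N}$. Write $\Sigma_k$ for the set of $k$-sparse vectors and $\sigma_m(y)_p=\min_{u\in\Sigma_m}\|y-u\|_p$. A norm without subscript is Euclidean, and logarithms are to base two. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants. Running times count real arithmetic operations and comparisons, with the data describing $\Phi$ precomputed.

### A. Known measurement bounds

For $0<p\le1$, the problem
$$\min_u\|u\|_p\quad\text{s.t.}\quad\Phi u=\Phi y \tag{1}$$
has the unique solution $y$ for every $y\in\Sigma_m$ exactly when [15]
$$\|h_\Omega\|_p<\|h_{\Omega^c}\|_p\qquad\text{for all }h\in\ker\Phi\setminus\{0\},\ |\Omega|\le m. \tag{2}$$
The stable counterpart of exact recovery is instance optimality [8]:
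$$\|\hat y-y\|_p^p\le A\,\sigma_m(y)_p^p\qquad\text{for all }y\in\mathbb R^N. \tag{3}$$
If computation is ignored, the role of $p$ is well understood.

1) Gaussian matrices with $O(m+pm\log(N/m))$ rows satisfy (2) with high probability [7]. For $m\ge2$, no matrix improves on this order [11]. In particular, ℓ^1 minimisation needs order $m\log(N/m)$ rows on every matrix.

2) Any decoder satisfying (3) needs [11, proof of Theorem 2.7]
$$M\ \ge\ \frac{p\,m\log(N/4m)}{2\log(2A+3)}. \tag{4}$$

Thus non-convexity is worth a factor $p$ in the logarithmic term. Davies and Gribonval [9] questioned whether the benefit of small $p$ survives when (1) is replaced by an algorithm, and called for algorithm-specific results. They showed that ℓ^1 minimisation and all its admissible reweighted variants can fail with a restricted isometry constant $\delta_{2m}$ arbitrarily close to $1/\sqrt2$. Cai and Zhang [6] later proved that $\delta_{2m}<1/\sqrt2$ suffices for ℓ^1 recovery.

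The published efficient methods that use fewer than order $m\log(N/m)$ measurements give weaker guarantees. Prony's method needs only $2m$ measurements [12], but has no dimension-free stability. Spatial coupling [10] and sparse-graph schemes [2] succeed with high probability for a random or a fixed signal.

The closest result is that of Price and Woodruff [20]. They obtain an ℓ^2 approximation factor $A$ from nearly $m\log(N/m)/\log A$ measurements, again with high probability for each fixed signal. We know of no published polynomial-time decoder that attains the order of (4), with its dependence on $p$ or $A$, for all signals at once.

### B. New results

*Theorem 1:* There is an absolute constant $C$, and for each $0<p\le1$ a constant $C_p$, with the following property. For all $1\le m\le N$ there is a matrix $\Phi\in\mathbb R^{M\times N}$ satisfying (2), with
$$M\le C\,p\,m\log(N/m)+C_p\,m .$$
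It has a decoder which, given $\Phi y$ and an integer $n\ge1$, uses at most $C_p\,nN^4$ operations and returns $\hat y$ with
$$\|\hat y-y\|_p^p\le C\sigma_m(y)_p^p+2^{-n}\|y\|_p^p\qquad\text{for every }y\in\mathbb R^N .$$

For $m$-sparse $y$, the decoder therefore computes the global minimiser of (1) to any precision. When $\log(N/m)\ge C_p/p$, the number of rows is optimal up to an absolute factor. Theorem 1 follows from a statement about ℓ^1 error, which matches (4) in the same sense.

*Theorem 2:* There are absolute constants $C$ and $A_0$, and for each $A\ge A_0$ a constant $C_A$, with the following property. For all $1\le m\le N$ there is a matrix $\Phi\in\mathbb R^{M\times N}$, with columns of norm at most one and
$$M\le C\,\frac{m\log(N/m)}{\log A}+C_A\,m .$$
It has a decoder which, given $\Phi y+\epsilon$ and $n\ge1$, uses at most $C_A\,nN^3$ operations and returns $\hat y\in\Sigma_m$ with
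$$\|\hat y-y\|_1\le A\big(\sigma_m(y)_1+\sqrt m\,\|\epsilon\|\big)+2^{-n}\|y\|_1\qquad\text{for all }y,\epsilon .$$

The main idea is to ask for the restricted isometry property (RIP) with respect to a different norm $\|Th\|$ on signals. Call a set $\mathcal C$ a cone if it is closed under multiplication by real scalars. Define its width by
$$\omega(\mathcal C)^2=\mathbb E\sup\{\langle g,z\rangle^2: z\in\mathcal C,\ \|z\|\le1\},$$
where $g$ is a standard Gaussian vector.

*Theorem 3:* For every power of two $L$ and every integer $D$ sufficiently large in terms of $L$, there is a matrix $T$ with $B=2^{LD}$ columns, each of norm at most one, such that
$$\|Th\|\ge8^{-L-1}\|h\|\quad\text{for all }h,\qquad \omega(T\Sigma_k)^2\le CDk\quad\text{for all }k\ge1 .$$

In the usual metric, $\omega(\Sigma_k)^2$ has order $LDk$ for $k\le\sqrt B$. Theorem 3 removes the factor $L$, with one metric serving every sparsity level.

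Section II deduces Theorems 1 and 2 from Theorem 3. Sections III and IV prove Theorem 3. We use the following standard facts [14], [21].

- **(W1)** Squared widths add over orthogonal direct sums. A union of $n$ cones has width at most $\max\omega+2\sqrt{\log n}$.
- **(W2)** The variable $\sup\{\langle g,z\rangle:z\in\mathcal C,\|z\|\le1\}$ has variance at most one, so its mean is within one of $\omega(\mathcal C)$. The Dudley and Sudakov–Fernique inequalities apply to this mean.
- **(W3)** For every non-zero cone there is a matrix $G$ with $O(\omega(\mathcal C)^2)$ rows such that $\frac34\|z\|^2\le\|Gz\|^2\le\frac54\|z\|^2$ on $\mathcal C$.

## II. Decoding in the new metric

This section combines known tools: iterative projection [5], [3], Maurey's sampling argument [19] (used for sparse recovery in [18]), hashing to a smaller domain (as in [13]), and expander decoding [4].

*Proof of Theorem 2:* Fix $L$, and take $D$, $B$ and $T$ from Theorem 3.

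*Step 1: signals of length $mB$.* Let $\bar T$ be block diagonal with $m$ copies of $T$. There are at most $2^{7m}$ ways to allocate up to $6m$ non-zero entries among the blocks. Hence (W1) gives $\omega(\bar T\Sigma_{6m})^2=O(Dm)$. Choose $G$ by (W3) for this cone, and put $\Phi_0=G\bar T$. This matrix has $O(Dm)$ rows and columns of norm at most two.

Given $x=\Phi_0y+\epsilon$, start from $u_0=0$ and iterate
$$u_{n+1}\in\operatorname*{argmin}_{u\in\Sigma_{2m}}\big\|\bar Tu-\bar Tu_n-G^{\mathsf T}(x-\Phi_0u_n)\big\| .$$
This projection can be computed exactly. In each block, exhaustive search finds the best fit of each sparsity, in time depending only on $L$. Dynamic programming then allocates the $2m$ entries among the blocks. An iteration costs at most $C_Lm^2$ operations.

Let $\sigma=\sigma_m(y)_1$, and write $y=y_m+r$ with $y_m\in\Sigma_m$ and $\|r\|_1=\sigma$. If $\sigma>0$, average $m$ independent signed spikes of height $\sigma$, drawn with probabilities $|r_l|/\sigma$. A variance computation gives an $r'\in\Sigma_m$ with
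$$\|r'\|_1\le\sigma,\qquad\|\Phi_0(r-r')\|\le2\sigma/\sqrt m .$$
If $\sigma=0$, take $r'=0$. Thus $x=\Phi_0y'+\epsilon'$, where $y'=y_m+r'\in\Sigma_{2m}$ and $\|\epsilon'\|\le\|\epsilon\|+2\sigma/\sqrt m$.

Put $z_n=\bar T(u_n-y')$. Comparing $u_{n+1}$ with the competitor $y'$ gives
$$\|z_{n+1}\|^2\le2\langle z_{n+1},(\mathrm{Id}-G^{\mathsf T}G)z_n+G^{\mathsf T}\epsilon'\rangle .$$
The span of $z_n$ and $z_{n+1}$ lies in $\bar T\Sigma_{6m}$, so $\|z_{n+1}\|\le\frac12\|z_n\|+3\|\epsilon'\|$. Also $\|z_0\|\le\|y\|_1$, the vector $u_n-y'$ is $4m$-sparse, and $\|y-y'\|_1\le2\sigma$. The lower bound on $T$ now gives
$$\|u_n-y\|_1\le C8^L\big(\sigma+\sqrt m\|\epsilon\|+2^{-n}\sqrt m\|y\|_1\big). \tag{5}$$

*Step 2: arbitrary length.* For maps $\pi_1,\dots,\pi_J:[N]\to[mB]$, let $H_jy$ sum the entries of $y$ over the fibres of $\pi_j$. We use the following result [4], [12, Section 13.4]. There are absolute constants $\eta,\rho\in(0,1)$ such that, if
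$$\sum_j|\pi_j(S)|\ge(1-\eta)J|S|\qquad\text{whenever }|S|\le3m, \tag{6}$$
then $n$ steps of sparse matching pursuit, applied to arbitrary data $u^{(1)},\dots,u^{(J)}$, return $\hat y\in\Sigma_m$ with
$$\|\hat y-y\|_1\le\rho^n\|y\|_1+C\Big(\sigma_m(y)_1+\frac1J\sum_j\|u^{(j)}-H_jy\|_1\Big). \tag{7}$$
Each step costs $O(J(N+mB))$ operations.

We may assume $B\ge(3e/\eta)^2$. For independent uniform maps, a fixed set of size $s\le3m$ violates (6) with probability at most $(es/\eta mB)^{\eta Js}$. Take
$$J=\Big\lceil\frac2\eta\Big(1+\frac{\log(N/m)}{\log B}\Big)\Big\rceil .$$
Then $(eN/s)(es/\eta mB)^{\eta J}$ increases with $s$ and is at most $1/4$ at $s=3m$. A union bound gives maps satisfying (6).

Let $\Phi$ stack the matrices $\Phi_0H_j/(2\sqrt J)$. Its columns have norm at most one, and
$$M=O(JDm)=O\big(Dm+m\log(N/m)/L\big).$$
Decode each $H_jy$ by Step 1, and then apply (7). Hashing increases neither $\|y\|_1$ nor $\sigma_m(y)_1$. The rescaled noise blocks have average norm at most $2\|\epsilon\|$.

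With $O(n+L+\log N)$ iterations in each stage, we obtain the claimed running time and the claimed error bound with factor $C8^L$. Choose $L$ to be the largest power of two with $C8^L\le A$. If $A_0$ is large enough, then $L\ge(\log A)/12$. ■

*Proof of Theorem 1:* If $2m>N$, use the identity. Otherwise apply Theorem 2 at sparsity $2m$, with $A=\max(A_0,2^{1/p})$ and precision $n'=\lceil(n+\log4m)/p\rceil$. We may assume $A_0\ge8$. We use the standard inequality
$$\sigma_{m+s}(y)_1\le s^{1-1/p}\sigma_m(y)_p .$$
Let $y_{2m}$ be a best $2m$-term approximation of $y$. Since $\hat y-y_{2m}$ is $4m$-sparse,
$$\begin{aligned}\|\hat y-y\|_p^p&\le(4m)^{1-p}\|\hat y-y_{2m}\|_1^p+\sigma_m(y)_p^p\\&\le\big(4(A+1)^p+1\big)\sigma_m(y)_p^p+2^{-n}\|y\|_p^p .\end{aligned}$$
Here $(A+1)^p\le2A_0$, which proves the error bound.

It remains to check (2). Split $h\in\ker\Phi$ as $h=y-y'$, where $y$ holds its $2m$ largest entries. The two vectors have the same measurements. Letting $n\to\infty$ in Theorem 2 gives $\|h\|_1\le A\sigma_{4m}(h)_1$. For $|\Omega|\le m$, therefore,
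$$\|h_\Omega\|_p\le m^{1/p-1}\|h\|_1\le A\,3^{1-1/p}\|h_{\Omega^c}\|_p .$$
If $2^{1/p}\ge A_0$, then $A\,3^{1-1/p}<1$ and (2) follows. Otherwise $p$ exceeds an absolute constant. We can then afford to append $O(m\log(eN/m))$ rows that satisfy (2) by themselves [11, Theorem 1.3]. ■

## III. Building the metric on a tree

Consider the rooted tree of depth $L$ in which each internal node has $W=2^D$ children. Its leaves index $\mathbb R^B$. We identify a node $v$ with its set of leaves, and write $t(v)$ for its depth and $h_v$ for the restriction of $h$ to it. The next proposition is proved in Section IV.

*Proposition 1 (Local metrics):* Let $L$ be a power of two, let $K\ge1$, and let $D$ be sufficiently large in terms of $L$ and $K$. There are linear maps $\Theta_v$ on $\mathbb R^v$, one for each node, such that:

- (i) their columns have norm at most 3, and $\Theta_v$ is an isometry when $v$ is a leaf;
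- (ii) $\sum_{u\text{ child of }v}\|\Theta_uh_u\|^2\le16\|\Theta_vh\|^2$ for every $h\in\mathbb R^v$;
- (iii) $\omega(\Theta_v\Sigma_k)^2\le CDk$ for $1\le k\le K$.

*Proof of Theorem 3:* Take $K=2^{L+1}$. For $v$ at depth $t$, choose $G_v$ by (W3) for the cone $\Theta_v\Sigma_{2^{t+1}}$. It has $O(D2^t)$ rows. Set
$$Th=\frac14\bigoplus_v8^{-t(v)}G_v\Theta_vh_v .$$
By (i), the columns have norm at most one, and the leaves alone give $\|Th\|\ge8^{-L-1}\|h\|$.

For $k\le2^{t(v)}$, the map $G_v$ is bi-Lipschitz on $\Theta_v\Sigma_k$ with absolute constants. Sudakov–Fernique and (iii) give
$$\omega(G_v\Theta_v\Sigma_k)^2=O(Dk). \tag{8}$$

Let $h\in\Sigma_k$. Call $v$ *heavy* if $h_v$ has more than $2^{t(v)}$ non-zero entries, and *light* otherwise. Descendants of light nodes are light. Write
$$Th=z_{\rm heavy}+\sum_{s\ge0}z_s,$$
where $z_s$ collects the light nodes lying $s$ levels below their highest light ancestor. By (ii) and the choice of the $G_v$, we have $\|z_s\|\le2^{1-s}\|Th\|$.

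The heavy nodes form a rooted subtree with at most $\sum_tk2^{-t}\le2k$ nodes. Charge each heavy node to a leaf of this subtree below it. Those leaves are disjoint, so $\sum_{v\text{ heavy}}2^{t(v)}\le2k$.

There are $2^{O(Dq)}$ rooted subtrees with at most $q$ nodes. Hence $z_{\rm heavy}$ lies in a fixed union of $2^{O(Dk)}$ subspaces of dimension $O(Dk)$. This union has width $O(\sqrt{Dk})$.

The vector $z_s$ involves at most $k$ nodes. Together with their ancestors, they number at most $(s+3)k$. There are thus $2^{O(Dk(s+1))}$ choices for these nodes and their sparsities. By (8) and (W1), $z_s$ lies in a fixed cone of width $O(\sqrt{Dk(s+1)})$. Minkowski's inequality gives
$$\omega(T\Sigma_k)\le C\sqrt{Dk}\Big(1+\sum_s2^{1-s}\sqrt{s+1}\Big)=O(\sqrt{Dk}).\qquad■$$

## IV. The local metrics

Weighted subtree sums, familiar from earth mover embeddings [16], satisfy (i) and (ii) but not (iii). Two opposite spikes that separate at depth $d$ are invisible above that depth, and then expose $dD$ bits of location at once.

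We make such pairs visible earlier through *tags* with few parameters. Tags can themselves cancel, so we also use products of tags. Each further factor will be needed at fewer nodes. It can therefore have more parameters, and its weight can decay more slowly with depth. The decay rates are summable, and this keeps the constants independent of $L$.

Put
$$b_i=(i+20)^2,\qquad b_{ij}=2^jb_i,\qquad d_i=\Lambda b_i^4\qquad(i\ge1,\ j\ge0).$$
Then $\sum_i1/b_i\le1/20$ and $b_{i+1}\le1.1\,b_i$. The absolute constant $\Lambda$ is chosen so large that the comparisons below between powers of $d$ and exponentials in $\sqrt d$ hold for all $d\ge\Lambda$.

### A. Tags

Every node $w$ receives a tag $\phi_{ij}(w)$ for each *order* $1\le i\le L$ and each *grade* $j\in\{0,\dots,L,\infty\}$. For finite $j$,
$$\phi_{ij}(w)=p_{ij}(w)\otimes p_{ij}(w),$$
where $p_{ij}(w)$ is a unit vector of dimension $2^{31}b_{ij}D$. For $j=\infty$, the tag is the coordinate vector $\delta_w$.

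Tags of order $i$ lie in a space $\mathcal H_i$, in which different pairs (depth, grade) occupy orthogonal subspaces. The space $\mathcal H_1\otimes\dots\otimes\mathcal H_i$ then splits orthogonally into *slots*, indexed by the depths and grades of the factors.

We write $\|\cdot\|_*$ for the nuclear norm of a tensor, viewed as a matrix by separating the last factor $p_{ij}(w)$ from the others. The next lemma is a quantitative rank argument in the spirit of Kruskal [17].

*Lemma 1:* For $D$ large, the tags can be chosen so that the following holds for all $i$ and all finite $j$. Let $I$ be a set of at most $K$ nodes of equal depth, with a common ancestor $d\ge64b_{ij}$ levels above them. For all non-zero vectors $a_w$ and all $\alpha>0$,
$$\#\{w\in I:\|a_w\|\ge\alpha\}\le2^{-20}|I|+\frac{2\cdot2^{d/(16b_{ij})}}{\alpha}\Big\|\sum_{w\in I}a_w\otimes\phi_{ij}(w)\Big\|_* .$$

*Proof:* Fix $i,j$, and put $b=b_{ij}$ and $r=2^{31}bD$. Draw the vectors $p(w)$ independently and uniformly from the sphere of $\mathbb R^r$. Let $R_I$ be their Gram matrix on $I$.

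By Gram–Schmidt, $\det R_I$ is a product of independent $\mathrm{Beta}((r-s)/2,s/2)$ variables, $1\le s<|I|$. The moment of order $-r/4$ of such a variable is
$$\frac{\Gamma(r/4-s/2)\,\Gamma(r/2)}{\Gamma(r/4)\,\Gamma(r/2-s/2)},$$
which tends to $2^{s/2}$ as $r\to\infty$. For large $D$, Markov's inequality therefore gives
$$\Pr\big[\log\det R_I<-2^{-27}d|I|/b\big]\le(2^KW^{-4d})^{|I|}\le W^{-3d|I|}.$$

Apply the general Lovász local lemma [1] to these events, giving the event $(I,d)$ the weight $W^{-2d|I|}$. The events involving any one node have total weight at most $\sum_{d,s\ge1}W^{ds}W^{-2ds}\le1/2$. The product of one minus the weights, over events sharing a node with $I$, is thus at least $2^{-|I|}$. So all the events can be avoided.

Put $\tau=2^{-d/(32b)}\le1/4$. Suppose that $R_I$ has $s$ eigenvalues below $\tau^2$, with spectral projector $E$. Since its trace is $|I|$, the arithmetic–geometric mean inequality gives $\det R_I\le(e\tau^2)^s\le\tau^s$. Hence $s\le2^{-22}|I|$.

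Let $P$ and $Q$ have columns $p(w)$ and $a_w\otimes p(w)$ respectively. Let $S=\operatorname{diag}(\|a_w\|)$, and let $F$ be the Gram matrix of the vectors $a_w/\|a_w\|$. Since $R_I\succeq\tau^2(\mathrm{Id}-E)$, the Schur product theorem gives
$$Q^{\mathsf T}Q\succeq\tau^2S(\mathrm{Id}-E\circ F)S .$$
The positive semidefinite matrix $E\circ F$ has trace $s$, so at most $2s$ of its eigenvalues exceed $1/2$.

Suppose that $q$ of the $a_w$ have norm at least $\alpha$. Then $Q$ has at least $q-2s$ singular values of size at least $\tau\alpha/2$. Consequently $PQ^{\mathsf T}$ has at least $q-3s$ singular values of size at least $\tau^2\alpha/2$. This proves the lemma. ■

### B. Definition of the maps

Fix a node $v$. For $w\subseteq v$, write $d=d(w)=t(w)-t(v)$ for its *relative depth*. The tag $(w,i,j)$ is *admissible* if $d\ge d_i$ and either $2^j\le d^{1/4}$ or $j=\infty$.

For an admissible tag, $b_i\le d^{1/4}$, and $b_{ij}\le\sqrt d$ when $j$ is finite. At relative depth $d$ there are at most $d$ admissible orders and at most $d$ admissible grades.

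For $w\subsetneq v$, let $\nu$ be the largest power of two dividing $t(w)$, and put
$$\kappa=d+8\max(d-8\nu,0).$$
Call the relative depth $d$ *aligned* if $d\le16\nu$. At other depths $\kappa\ge5d$. Aligned depths in $[s,4s]$ are spaced at least $s/16$ apart, so
$$\text{an interval }[s,4s],\ s\ge1,\text{ contains at most 50 aligned depths.} \tag{9}$$

With the convention $2^{-\infty}=0$, define
$$\theta_{ij}(w)=2^{-(\kappa+(1-2^{-j})d/4)/b_i},\qquad\chi_i(w)=\sum_{j\text{ admissible}}\theta_{ij}(w)\phi_{ij}(w).$$
Then $\|\chi_i(w)\|\le d\,2^{-d/b_i}$. For each $i$, the sum of $\|\chi_i(w)\|$ along any path is at most $\sum_{d\ge\Lambda}d\,2^{-d^{3/4}}\le1/2$.

For $h\in\mathbb R^v$, define the *amplitudes*
$$a_0(u)=\sum_{l\in u}h_l,\qquad a_i(u)=\sum_{w\subsetneq u}a_{i-1}(w)\otimes\chi_i(w), \tag{10}$$
where $w$ ranges over nodes. Set $\Psi_vh=\bigoplus_{i=0}^La_i(v)$. Having done this for every $v$, put
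$$\Theta_vh=\sum_{u\subseteq v}4^{-d(u)}\,\delta_u\otimes\Psi_uh_u .$$
The columns of $\Psi_u$ have norm at most 2, so (i) holds. Property (ii) is immediate. The rest of this section proves (iii) for a fixed $v$.

Moving the root from $v$ to a node $u$ of relative depth $s$ creates no new admissible tags. It multiplies a weight of order $i$ by at most $2^{10s/b_i}$. As $\sum_i10/b_i\le1/2$, we may write
$$\Theta_vh=\sum_{u\subseteq v}\sum_i4^{-d(u)}\,\delta_u\otimes\Delta_{d(u)}a_i(u), \tag{11}$$
where $\Delta_s$ multiplies each slot by a scalar in $[0,2^{s/2}]$. In (11) and below, all amplitudes and depths refer to $v$.

### C. Vectors of low cost

Give a tag of finite grade the *cost* $b_{ij}^2$. Give a tag $(w,i,\infty)$ the cost $d(w)$, and a node $u$ the cost $d(u)$. An admissible tag at depth $d$ costs at most $d$.

For a set $\mathcal P$ of admissible tags and nodes below $v$, let $V_{\mathcal P}$ be the span of all tensors
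$$\delta_u\otimes\phi_{1j_1}(w_1)\otimes\dots\otimes\phi_{ij_i}(w_i),\qquad0\le i\le L,$$
whose tags belong to $\mathcal P$ and whose node $u$ belongs to $\mathcal P\cup\{v\}$. Let $\mathcal V_q$ be the union of the spaces $V_{\mathcal P}$ over all $\mathcal P$ of total cost at most $q$. Note that $\mathcal V_q+\mathcal V_{q'}\subseteq\mathcal V_{q+q'}$.

*Lemma 2:* For $D$ large, $\omega(\mathcal V_q)^2\le CDq$ for all $1\le q\le2KL^4$.

*Proof:* Below, $f$ denotes a bound depending only on $L$ and $K$. Fix the nodes of $\mathcal P$, its tags of infinite grade, and the number $q_{ij}$ of its tags of each finite type $(i,j)$. There are at most $fW^q$ choices.

For each $(i,j)$, take an isometry $U_{ij}$ from $\mathbb R^{q_{ij}}$ whose range contains the relevant vectors $p_{ij}(w)$. Apply $U_{ij}\otimes U_{ij}$ to each factor of finite grade, slot by slot. This defines an isometry $U$ from a fixed space of dimension at most $f$ onto a space containing $V_{\mathcal P}$.

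Let $0<\gamma\le1$. The isometries $U_{ij}$ have a $(\gamma/b_i)$-net in operator norm whose cardinality has logarithm at most
$$2^{31}b_{ij}Dq_{ij}\log(3b_i/\gamma).$$
Passing to these nets changes $U$ by at most $\sum_i2\gamma/b_i\le\gamma/10$, because the slots are orthogonal.

Take also a $(\gamma/2)$-net of the unit ball of the domain of $U$. Since $\sum q_{ij}b_{ij}^2\le q$, for $D\ge f$ we obtain a $\gamma$-cover of the vectors of norm at most one in $\mathcal V_q$, with logarithmic cardinality $O(Dq\log(2/\gamma))$. Dudley's inequality and (W2) finish the proof. ■

### D. Pruning

*Lemma 3:* Let $h\in\Sigma_k$, with $k\le K$ and $\|\Theta_vh\|=1$. There is a finite decomposition
$$\Theta_vh=z_0+\sum_az_a,\qquad z_0\in\mathcal V_{Ck},\quad z_a\in\mathcal V_{q_a},\quad\sum_a\|z_a\|\sqrt{q_a}\le C\sqrt k,$$
with $q_a\ge1$. It uses only nodes that meet the support of $h$, and their admissible tags.

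*Proof:* At each depth, at most $k$ nodes meet the support of $h$. We discard small terms and then count those that remain.

*Step 1: amplitudes.* We claim that
$$Y_i(d):=\sum_{d(w)=d}\|a_i(w)\|\le2^{2d/b_{i+1}}\sqrt k\qquad\text{for }d\ge d_{i+1}. \tag{12}$$
Choose a power of two $r\in(d/6,d/3]$. Let $d'\ge d$ be the least depth for which $r$ divides $t(v)+d'$. This depth exists in the tree, because $r$ divides $L$. We have $d'\le4d/3$ and $d'\le8r$, so $\kappa=d'$ there.

Consider the part of $a_{i+1}(v)$ whose last tag has depth $d'$ and infinite grade. It has norm at most one, and these tags are orthonormal. Hence
$$Y_i(d')\le2^{5d'/(4b_{i+1})}\sqrt k\le2^{5d/(3b_{i+1})}\sqrt k .$$
By (10) and induction on $i$,
$$Y_i(d)\le Y_i(d')+\sum_{d<s\le d'}s\,2^{-s/b_i}\,Y_{i-1}(s)\le(1+d^2)\,2^{5d/(3b_{i+1})}\sqrt k,$$
where the sum is absent for $i=0$. Since $d/b_{i+1}\ge d^{3/4}$, this proves (12).

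*Step 2: discarding tags.* Define pruned amplitudes by induction on $i$, starting from $\tilde a_0=a_0$. *Keep* an admissible tag $(w,i,j)$ if
$$\theta_{ij}(w)\,\|\tilde a_{i-1}(w)\|>d(w)^{-10}k^{-1/2},$$
and *discard* it otherwise. Define $\tilde a_i$ by (10), using $\tilde a_{i-1}$ and only the kept tags. The weights decrease with the grade, so the kept grades at $(w,i)$ form an initial segment.

Unrolling (10) expresses $a_r(u)-\tilde a_r(u)$ as a sum over the discarded tags $(w,i,j)$ with $w\subsetneq u$ and $i\le r$. The term of such a tag is
$$\theta_{ij}(w)\,\tilde a_{i-1}(w)\otimes\phi_{ij}(w)\otimes\sum_{w\subsetneq w_{i+1}\subsetneq\dots\subsetneq w_r\subsetneq u}\chi_{i+1}(w_{i+1})\otimes\dots\otimes\chi_r(w_r). \tag{13}$$
Its norm is at most $2^{i-r}d(w)^{-10}k^{-1/2}$. Therefore, for all $r$ and $s$,
$$\sum_{d(u)=s}\|a_r(u)-\tilde a_r(u)\|\le\sum_{d\ge\Lambda}kd^2\cdot d^{-10}k^{-1/2}\le\sqrt k. \tag{14}$$
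In particular, (12) holds for $\tilde a_i$ with an extra factor 2.

*Step 3: high orders are rare.* Call $w$ *$i$-active* if $(w,i,0)$ is kept. Call the leaves in the support of $h$ *$0$-active*. Let $\mathcal T_i$ be the subtree formed by the $i$-active nodes and their ancestors within $v$, and let $\lambda_i\le k$ be its number of leaves.

The amplitude $\tilde a_i$ vanishes outside $\mathcal T_i$. For $i\ge2$, every $i$-active node strictly contains an $(i-1)$-active node.

Call an $i$-active node $w$ of depth $d$, with $i\ge1$, *regular* if $d$ is aligned and at least one of the following holds:

- (a) $d<4d_i$;
- (b) the ancestor of $w$ at depth $\lceil d/4\rceil$ contains another node of $\mathcal T_{i-1}$ of depth $d$.

We first count the irregular $i$-active nodes of depth $d$. If $d$ is not aligned, then $\kappa\ge5d$, and (12) gives
$$\sum_w\theta_{i0}(w)\|\tilde a_{i-1}(w)\|\le2\cdot2^{-3d/b_i}\sqrt k .$$

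If $d$ is aligned, then (a) and (b) both fail. Let $u$ be the ancestor of $w$ at depth $\lceil d/4\rceil\ge d_i$. Then $\tilde a_{i-1}(w)$ is the projection of $\tilde a_{i-1}(u)$ onto the slots whose last tag is deeper than $d$. For $i=1$ the two amplitudes are equal. Distinct irregular nodes have distinct ancestors $u$. So (12), applied at depth $\lceil d/4\rceil$, bounds the same sum over irregular nodes by $4\cdot2^{-d/(2b_i)}\sqrt k$.

Each active node contributes more than $d^{-10}k^{-1/2}$ to its sum. In either case there are at most $kd^{-100}$ irregular nodes. Summing over $d\ge d_i$ leaves at most $kb_i^{-20}$ irregular $i$-active nodes.

Next we count the regular nodes. By (9), at most $50\lambda_{i-1}$ of them satisfy (a). For (b), define the excess of an internal node of $\mathcal T_{i-1}$ as its number of children in $\mathcal T_{i-1}$ minus one. The total excess is at most $\lambda_{i-1}$. The nodes of depth $d$ that satisfy (b) number at most twice the excess at depths in $[d/4,d)$. By (9), each excess is counted for at most 50 aligned depths. Thus
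$$\#\{i\text{-active nodes}\}\le150\lambda_{i-1}+kb_i^{-20}. \tag{15}$$

Finally, each leaf of $\mathcal T_{i+50}$ starts a chain $w_{i+50}\supsetneq\dots\supsetneq w_i$, in which $w_r$ is $r$-active. Chains from different leaves are disjoint, so at most $51kb_i^{-20}$ of them contain an irregular member.

In any other chain the 51 depths are aligned. By (9), $d(w_i)>4d(w_{i+50})\ge4d_i$. So $w_i$ satisfies (b), and the ancestor in (b) lies inside $w_{i+50}$. That node therefore contains at least two leaves of $\mathcal T_{i-1}$. We have proved
$$\lambda_{i+50}\le\tfrac12\lambda_{i-1}+51kb_i^{-20}.$$
Since $\lambda_i\le k$ and $b_{i+51}/b_i\to1$, induction and (15) give
$$\lambda_{i-1}+\#\{i\text{-active nodes}\}\le Ckb_i^{-20}. \tag{16}$$

*Step 4: high grades are rare.* Fix $i$ and $d\ge d_i$. Let $I_j$ be the set of nodes of depth $d$ whose tag of order $i$ and grade $j$ is kept. Let $j$ be a finite admissible grade, and let $j'$ be the next admissible grade.

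The tensor $\sum_{d(w)=d}\theta_{ij}(w)a_{i-1}(w)\otimes\phi_{ij}(w)$ is an orthogonal part of $a_i(v)$. It has Euclidean norm at most one and rank at most $k$, so its nuclear norm is at most $\sqrt k$. Replacing $a_{i-1}$ by $\tilde a_{i-1}$ adds at most $\sqrt k$, by (14). Removing the discarded terms adds at most $\sqrt k$ more. Hence
$$\Big\|\sum_{w\in I_j}\theta_{ij}(w)\,\tilde a_{i-1}(w)\otimes\phi_{ij}(w)\Big\|_*\le3\sqrt k .$$

We have $\theta_{ij'}\le2^{-d/(8b_{ij})}\theta_{ij}$. Apply Lemma 1 with $\alpha=2^{d/(8b_{ij})}d^{-10}k^{-1/2}$. Since $d/b_{ij}\ge\sqrt d$, it gives
$$|I_{j'}|\le2^{-20}|I_j|+6kd^{10}2^{-\sqrt d/16}\le2^{-20}|I_j|+kd^{-100}.$$
There are more than $\frac14\log d$ finite admissible grades. Iterating gives
$$|I_j|\le2^{-20j}|I_0|+2kd^{-100},\qquad|I_\infty|\le d^{-5}|I_0|+2kd^{-100}.$$
The kept tags of order $i$ and depth $d$ therefore cost at most $3b_i^2|I_0|+2kd^{-98}$. Summing over $d$ and $i\le d$, and using (16), we find that
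$$\text{the kept tags have total cost }O(k). \tag{17}$$

*Step 5: discarding nodes.* For $u$ of depth $s$, put $y_{u,i}=4^{-s}\delta_u\otimes\Delta_s\tilde a_i(u)$. Keep this term if $s=0$ or $\|y_{u,i}\|>(s+i)^{-10}k^{-1/2}$. Let $z_0$ be the sum of the kept terms.

For $s<d_{i+1}$, there are at most $\lambda_i$ non-zero terms of order $i$ and depth $s$. By (16), their nodes have total cost at most $\sum_id_{i+1}^2\lambda_i=O(k)$.

For $s\ge d_{i+1}$, we have $i<s$, and (12) gives $\sum_{d(u)=s}\|y_{u,i}\|\le2^{1-s}\sqrt k$. At most $2^{1-s}(2s)^{10}k$ of these terms are kept. Summed over $s$ and $i<s$, their nodes also cost $O(k)$. Together with (17), this shows that $z_0\in\mathcal V_{Ck}$.

*Step 6: the remainder.* Let $c(w)$ be the cost of the kept tags strictly below $w$. By (17), the sum of $c(w)$ over any one depth is $O(k)$. The vector $\Theta_vh-z_0$ consists of two kinds of pieces.

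A discarded tag at a node $w$ of depth $d$ gives one piece, obtained by inserting its terms (13) into (11). This piece has norm at most $4d^{-10}k^{-1/2}$. It uses only the kept tags below $w$, and the nodes and admissible tags on the path to $w$. Its cost is at most $c(w)+2d^4$. By Cauchy–Schwarz, these pieces contribute to $\sum_a\|z_a\|\sqrt{q_a}$ at most
$$\sum_d4d^{-10}k^{-1/2}\cdot d^2\cdot\sqrt{k(Ck+2kd^4)}=O(\sqrt k).$$

A discarded term $y_{u,i}$ of depth $s$ costs at most $c(u)+s$. These pieces contribute at most
$$\sum_{s\ge1,\ i\ge0}(s+i)^{-10}k^{-1/2}\sqrt{k(Ck+ks)}=O(\sqrt k).\qquad■$$

### E. Proof of Proposition 1

Only (iii) remains. Lemma 3 does not bound $\|z_0\|$ by a constant, so we use Maurey's argument once more.

Let $z=\Theta_vh$ be as in Lemma 3, and omit the zero pieces. Let $\xi_a$ be independent Bernoulli variables with means $\mu_a=\min(1,\|z_a\|\sqrt{k/q_a})$, and put
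$$Z=z_0+\sum_a\xi_az_a/\mu_a .$$
Then $\mathbb E_\xi Z=z$, and
$$\mathbb E_\xi\|Z\|^2\le1+\sum_a\|z_a\|\sqrt{q_a/k}=O(1).$$
Moreover $Z\in\mathcal V_q$ for a random integer $q\ge1$ with $\mathbb E_\xi q\le Ck+\sum_a\mu_aq_a=O(k)$. We may take $q\le2KL^4$, since this bounds the cost of all nodes and admissible tags meeting the support.

Let $X_q(g)$ be the supremum of $\langle g,\cdot\rangle$ over the vectors of norm at most one in $\mathcal V_q$. Put
$$X(g)=\max_{1\le q\le2KL^4}|X_q(g)-\mathbb EX_q| .$$
By (W2), $\mathbb EX^2\le2KL^4$, which is at most $D$ for large $D$. Lemma 2 and Cauchy–Schwarz give
$$|\langle g,z\rangle|\le\mathbb E_\xi\Big[\|Z\|\big(C\sqrt{Dq}+X(g)\big)\Big]\le C\sqrt{Dk}+CX(g).$$
The right side does not depend on $h$. Taking the supremum over $h$, and then the second moment in $g$, proves (iii). ■

## V. RIP in which metric?

Davies and Gribonval [9] pointed out that ℓ^p minimisation does not depend on the metric of the observation space, although the RIP does. Our results show that the metric of the signal space matters too.

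Take $p$ small, $m\ge2$ and $N/m$ large in terms of $p$. The matrices of Theorem 1 then have too few rows for ℓ^1 recovery. By [6], no change of observation metric can give them $\delta_{2m}<1/\sqrt2$. Yet their inner blocks are restricted isometries for the norm $\|\bar Th\|$, and an ordinary projected gradient iteration decodes those blocks.

The results have clear limits. The matrices are specially designed, and nothing is claimed for Gaussian matrices or for reweighted ℓ^1 algorithms. The running time is polynomial for fixed $p$, but its leading constant includes an exhaustive search inside each block. Finally, the tags require $D$ to be large in terms of $L$, and this produces the term $C_pm$. We have not shown that $C_p$ can be replaced by an absolute constant in the number of rows. Doing so would extend the optimality of Theorem 1 to every ratio $N/m$.

## References

[1] N. Alon and J. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

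[2] M. Bakshi, S. Jaggi, S. Cai and M. Chen, "SHO-FA: Robust compressive sensing with order-optimal complexity, measurements, and bits," arXiv:1207.2335, 2012.

[3] R. Baraniuk, V. Cevher, M. Duarte and C. Hegde, "Model-based compressive sensing," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] R. Berinde, P. Indyk and M. Ružić, "Practical near-optimal sparse recovery in the L1 norm," *Proc. Allerton Conference*, 2008.

[5] T. Blumensath, "Sampling and reconstructing signals from a union of linear subspaces," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[6] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[7] R. Chartrand and V. Staneva, "Restricted isometry properties and nonconvex compressive sensing," *Inverse Problems*, vol. 24, 2008.

[8] A. Cohen, W. Dahmen and R. DeVore, "Compressed sensing and best k-term approximation," *J. Amer. Math. Soc.*, vol. 22, 2009.

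[9] M. Davies and R. Gribonval, "The restricted isometry property and ℓ^p sparse recovery failure," *Proc. SPARS*, 2009.

[10] D. Donoho, A. Javanmard and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[11] S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, "The Gelfand widths of ℓ_p-balls for 0 < p ≤ 1," *J. Complexity*, vol. 26, 2010.

[12] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[13] A. Gilbert, Y. Li, E. Porat and M. Strauss, "For-all sparse recovery in near-optimal time," *ACM Trans. Algorithms*, vol. 13, 2017.

[14] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in ℝ^n," *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317, 1988.

[15] R. Gribonval and M. Nielsen, "Highly sparse representations from dictionaries are unique and independent of the sparseness measure," *Appl. Comput. Harmon. Anal.*, vol. 22, 2007.

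[16] P. Indyk and E. Price, "K-median clustering, model-based compressive sensing, and sparse recovery for earth mover distance," *Proc. STOC*, 2011.

[17] J. B. Kruskal, "Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra Appl.*, vol. 18, 1977.

[18] G. Lecué and S. Mendelson, "Sparse recovery under weak moment assumptions," *J. Eur. Math. Soc.*, vol. 19, 2017.

[19] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–81.

[20] E. Price and D. P. Woodruff, "Applications of the Shannon–Hartley theorem to data streams and sparse recovery," *Proc. IEEE ISIT*, 2012.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
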